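\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Kraft Inequality for Rateless Coding\\ Over Unknown Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how quickly a message of $k$ nats can be delivered over an unknown channel
when the only feedback is a stop signal. The channel belongs to an arbitrary family
of discrete memoryless channels whose transition matrices are uniformly positive and
uniformly of full row rank. Common randomness is allowed, and the error probability is
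at least $\exp(-k^{1/3})$ and bounded away from one. For codes with a given positive input
composition, we determine, up to a bounded number of channel uses, which expected
decoding times can be attained simultaneously over the family. The answer is a Kraft
inequality in which only channels with nearly the same output distribution compete.
If the given composition achieves the capacity of every channel in the family, the converse
holds for all codes. The minimax price of not knowing the channel is
$\frac12(|\calX|-1)(|\calY|-1)\ln k+O(1)$ nats for an open family at a given composition,
and $\frac12\ln k+O(1)$ nats, over all codes, for an interval of binary symmetric channels.
We also treat additive noise with arbitrary memory, assuming a memoryless noise floor,
a bias towards zero, and an error probability of at most $1/k$. There, every rateless
code is matched, up to a bounded expected delay, by a random code whose decoder
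compresses the noise.
\end{abstract}

\section{Introduction}

A rateless code lets the channel determine how long a transmission lasts.
The transmitter sends an unending codeword. After each symbol, the receiver either
declares an erasure and keeps listening, or decodes and returns a single stop signal.
The attraction of this arrangement is that no rate has to be chosen in advance.
The receiver, however, must still judge when its decision is reliable, and it is natural to
ask what it loses by doing so without knowing the channel.

Merhav and Feder \cite{MF07} approached this question through block decoding, with the
erasure probability standing in for the expected transmission time. They proposed a
competitive minimax version of Forney's erasure decoder \cite{Forney68} and bounded the
fraction of Forney's random coding exponents that it retains. Huleihel, Weinberger and
Merhav \cite{HWM16} found the exact fraction and showed that it can be smaller than one
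(see also \cite{EF26}, \cite{Moulin09}). These results concern random codes of a fixed length.

The expected decoding time itself has been studied mostly from the side of achievability.
The mutual information is universally attainable to first order \cite{Shulman03}, \cite{TT06},
and the first--order choice of the input distribution is treated in \cite{LS23}.
Blits \cite{Blits12} obtained an overhead that is logarithmic in the message length $k$.
Yavas and Tan \cite{YT25} showed that, beyond the known--channel bound of \cite{PPV11},
\begin{equation}
\label{yt}
\min\left\{\tfrac12|\calX||\calY|,\;
\left(|\calX|-\tfrac32\right)\left(|\calY|-\tfrac32\right)+\tfrac34\right\}\ln k+o(\ln k)
\end{equation}
additional nats suffice for a discrete memoryless channel (DMC) with alphabets $\calX$ and $\calY$.
For the binary symmetric channel (BSC) they obtained the coefficient $1/2$.
The sharpest converse that we know of, due to Yavas \cite{Yavas26a}, is for a known channel
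with full feedback. It leaves a logarithmic gap for stop feedback, and it contains no term for
channel uncertainty.

In this paper, we solve the rateless problem to within a bounded number of channel uses,
under the following assumptions. The family $\Theta$ is any set of DMC's that are uniformly
positive and uniformly of full row rank. The error probability $\eps$ is at least
$\exp(-k^{1/3})$ and bounded away from one, and common randomness is available.
The code has a given positive input composition $P$; this restriction is unnecessary when $P$ is
capacity--achieving throughout $\Theta$. Write the expected decoding time on the channel $W$ as
$$
\bE_W\tau=\frac{1-\eps}{I(W)}\left[k+\max\left\{\ln k,\ln\frac1\eps\right\}+r(W)\right],
$$
where $I(W)$ is the mutual information under $P$. We show that, up to an additive constant,
a function $r$ can be attained or improved upon if and only if
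$$
\sum_{W\in\calS}e^{-r(W)}\le 1
$$
for every set $\calS\subseteq\Theta$ of channels that are at least $k^{-1/2}$ apart, but whose output
distributions are within $k^{-1/2}$ of each other. Thus the excess decoding times behave like
the lengths of a prefix code that describes the channel to someone who already knows its
output statistics.

For an open family, the optimal coefficient in (\ref{yt}) is therefore $\frac12(|\calX|-1)(|\calY|-1)$.
As in Rissanen's theorem for source coding \cite{Rissanen84}, it has to be paid on
all but a small fraction of the channels. For the BSC, the coefficient $1/2$ cannot be improved
by any code.

The main step of the converse does not require the channel to be memoryless. We apply it also to
arbitrary families of additive noise processes with a memoryless noise floor and a bias towards
zero, for $\eps\le1/k$. In this setting, decoders that compress the hypothesized noise, of the
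kind used by Lomnitz and Feder \cite{LF10}, turn out to be as fast as any other scheme,
on all channels of the family at once, up to a bounded expected delay.

The paper is organized as follows. Section 2 fixes the notation and lists the tools that we
use. Section 3 describes the problem. In Section 4, we construct the universal decoder, and in
Section 5, we state and discuss the converse. Section 6 contains examples, Section 7 deals with
noise that has memory, and Section 8 concludes. The longer proofs are in the appendices.

\section{Notation and Preliminaries}

Logarithms are natural, $a^+=\max\{a,0\}$, and $a\wedge b=\min\{a,b\}$. The largest absolute
entry of a vector or a matrix is denoted by $\|\cdot\|$. We write $y^t=(y_1,\ldots,y_t)$, and
$\bE[X;\calA]$ is the expectation of $X$ times the indicator of the event $\calA$.
For a distribution $q$ on $\calY$, we put $q(y^t)=\prod_i q(y_i)$, and similarly for a DMC $W$.
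The alphabets are finite and have at least two letters. A number $\eta\in(0,1/2]$ is fixed
throughout. Unless stated otherwise, $K$ and $c$ are positive constants that depend only on
$\eta$ and on the alphabet sizes, and they may change from line to line. All statements are made for
$k$ larger than a constant of the same kind.

A {\it rateless code} with $M=e^k$ messages consists of a random variable $U$ known to both
terminals, codewords $x_1,\ldots,x_M\in\calX^\infty$ that depend only on $U$, a stopping time
$\tau\in\{0,1,\ldots,\infty\}$ with respect to $(U,Y^t)$, and a decision $\hat m$ based on
$(U,Y^\tau)$. This is the stop--feedback model of \cite{PPV11}. A block erasure decoder of
length $n$ is the special case $\tau\in\{n,\infty\}$. The message $m_0$ is uniform and
independent of $U$, and $X_1,X_2,\ldots$ are the symbols of $x_{m_0}$. In the analysis, we let the channel
run forever. The events of correct decoding and of undetected error are
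$$
\calD=\{\tau<\infty,\ \hat m=m_0\},\qquad \calE=\{\tau<\infty,\ \hat m\ne m_0\}.
$$
An {\it $(M,\eps)$ code for $\Theta$} is one with $\Pr\{\calE\}\le\eps$ on every channel in $\Theta$.

Besides Wald's identity and the inequalities of Hoeffding and Azuma, we use three known facts.
\begin{enumerate}
\item[(F1)] A nonnegative martingale that starts at $1$ ever reaches $e^a$ with probability at most
$e^{-a}$ (Ville's inequality).
\item[(F2)] If a sequence has law $Q_1$, and $Q_2$ is any other law, then
$\ln[Q_2(Y^\tau)/Q_1(Y^\tau)]$ exceeds $a$ with probability at most $e^{-a}$, for every finite
stopping time $\tau$. Hence its positive part has mean at most $1$.
\item[(F3)] Let $q(y)\ge\eta$ for all $y$, and let $\mu$ be the product of $n$ copies of $q$.
Let $T_\delta$ be the Markov kernel on $\calY^n$ that selects each coordinate independently with probability
$\delta$ and redraws it from $q$. There is an $\alpha>0$, depending only on $\eta$, such that for all $n$,
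$\delta\in[0,1]$ and $A\subseteq\calY^n$,
\begin{equation}
\label{hyper}
\langle 1_A,T_\delta 1_A\rangle\le\mu(A)^{1+\alpha\delta},
\end{equation}
where the inner product is that of $L^2(\mu)$. This is the hypercontractive inequality applied to an
indicator function; see \cite{AG76} and \cite[Theorems 3.5 and A.1]{DS96}.
\end{enumerate}
Note that $T_\delta$ is self--adjoint in $L^2(\mu)$ and that
$T_\delta T_{\delta'}=T_{1-(1-\delta)(1-\delta')}$.

\section{Unknown Channel -- Redundancy and the Kraft Sum}

Fix an input distribution $P$ with $P(x)\ge\eta$ for all $x$. For a DMC $W$, let $q_W=PW$ be the
output distribution and $I(W)$ the mutual information. We call $W$ {\it regular} if
\begin{equation}
\label{regular}
W(y|x)\ge\eta\ \mbox{ for all }x,y,\qquad
\|aW\|\ge\eta\|a\|\ \mbox{ for all row vectors }a\in\mathbb{R}^{\calX}.
\end{equation}
Every compact set of positive channels with linearly independent rows satisfies (\ref{regular}) for
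some $\eta$. For a binary input, independence of the rows just means that the capacity is positive.
A regular channel has $\|W(\cdot|x)-q_W\|\ge\eta^2$, so that by Pinsker's inequality,
\begin{equation}
\label{drift}
D(W(\cdot|x)\|q_W)\ge2\eta^4\quad\mbox{for all }x.
\end{equation}
In Sections 3--6, $\Theta$ is an arbitrary nonempty set of regular channels. It need not be smooth,
convex or ordered in any way. We also assume that
\begin{equation}
\label{range}
e^{-k^{1/3}}\le\eps\le1-\eta,
\end{equation}
and we define
$$
u=\max\left\{\ln k,\ln\frac1\eps\right\},\qquad
n_0=\left\lfloor\frac{k}{2\ln(1/\eta)}\right\rfloor,\qquad d=|\calX||\calY|.
$$

A code has {\it composition $P$} if, for every $W\in\Theta$ and $x\in\calX$, the expected number
of occurrences of $x$ among $X_1,\ldots,X_\tau$ is $P(x)\bE_W\tau$. This is a constraint of the
average cost type, and it puts no other structure on the codebook. The {\it redundancy} of an
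$(M,\eps)$ code is the function
\begin{equation}
\label{red}
r(W)=\frac{I(W)\,\bE_W\tau}{1-\eps}-k-u,\qquad W\in\Theta.
\end{equation}
When $W$ is known, threshold decoding attains $r(W)\le K$ \cite{PPV11}. Two questions arise:
\begin{enumerate}
\item Which functions $r$ can be attained by a single code on the whole of $\Theta$?
\item What kind of decoder attains them?
\end{enumerate}
An answer to the first question settles all competitive criteria based on the expected decoding time at once, whatever weights
they give to the various channels.

A finite set $\calS\subseteq\Theta$ will be called {\it confusable} if any two distinct members
$W,V$ satisfy
\begin{equation}
\|W-V\|\ge k^{-1/2}\qquad\mbox{and}\qquad\|q_W-q_V\|\le k^{-1/2}.
\end{equation}
Roughly speaking, a receiver can tell the members of $\calS$ apart if it knows the codeword,
but not from the output statistics alone. The {\it Kraft sum} of a function
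$r:\Theta\to(-\infty,\infty]$ is
\begin{equation}
\kappa(r)=\sup_{\calS\ {\rm confusable}}\ \sum_{W\in\calS}e^{-r(W)}.
\end{equation}

\section{Derivation of a Universal Rateless Decoder}

Let $r$ be a function with $\kappa(r)\le1$. Since singletons are confusable, $r\ge0$.
Divide $\mathbb{R}^d$ into a grid of half--open cubes of side $k^{-1/2}$. In each cube $j$ that
meets $\Theta$, choose $W_j\in\Theta$ at which $r$ is within $1$ of its infimum over that part of
$\Theta$. Put $q_j=PW_j$, and for a distribution $q$ on $\calY$, define
\begin{equation}
\label{weights}
w_j(q)=\frac{1}{K_0}\left(e^{-r(W_j)}+k^{-d}\right)e^{-\sqrt k\,\|q_j-q\|},
\end{equation}
where $K_0$ is a constant to be chosen. Let $\hat q$ be the empirical distribution of the first
$n_0$ outputs, and for $t\ge n_0$, let
\begin{equation}
\label{metric}
f(x^t,y^t)=\max_j\left\{w_j(\hat q)\,\frac{W_j(y^t|x^t)}{q_j(y^t)}\right\}.
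\end{equation}
All codeword symbols are drawn independently under $P$. With probability $\eps-e^{-u}$, the decoder
stops at time zero and guesses, as in \cite{PPV11}. (This probability is zero when $\eps\le1/k$.)
Otherwise, it stops at the first $t\ge n_0$ at which $f(x_m^t,y^t)\ge e^{k+u}$ for some $m$, and it
outputs such an $m$.

\begin{theorem}
\label{direct}
Let $\Theta$ be a set of regular channels, let $\eps$ satisfy (\ref{range}), and let $\kappa(r)\le1$.
The code above has composition $P$, and its redundancy is at most $r(W)+K$ for every $W\in\Theta$.
Its probability of undetected error is at most $\eps$ on every channel from $\calX^\infty$ to $\calY^\infty$,
whether or not that channel is in $\Theta$ or is memoryless.
\end{theorem}

\noindent
{\it Comment:} Like the metric of \cite{MF07}, the metric (\ref{metric}) is a maximum of weighted likelihoods.
Here the weights are adapted to the output statistics. This does not affect the error bound,
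because a wrong codeword is independent of the entire output. A related saving is obtained
in \cite{Yavas26b} for Gaussian channels, whose unknown noise variance can be read from the output power.

\medskip
\noindent
{\it Proof.} We first choose $K_0$ so that $\sum_jw_j(q)\le1$ for every $q$. Divide
$\mathbb{R}^{\calY}$, too, into cubes of side $k^{-1/2}$. Consider the channels $W_j$ for which $q_j$
lies in a given output cube and the grid coordinates of $j$ have given parities. They form a
confusable set. Hence the sum of $e^{-r(W_j)}$ over each output cube is at most $2^d$.
The largest values of the exponential factor in (\ref{weights}) on the output cubes have a bounded sum.
Finally, there are at most $k^d$ indices $j$. A constant $K_0$ therefore suffices.

Condition on the whole output sequence. A wrong codeword $\tilde X$ is still i.i.d.\ under $P$,
the weights $w_j(\hat q)$ are fixed, and $W_j(y^t|\tilde X^t)/q_j(y^t)$ is a martingale
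that starts at $1$. By (F1) and the union bound, the probability that the metric of $\tilde X$ ever reaches the threshold is at most
$\sum_jw_j(\hat q)e^{-k-u}\le e^{-k-u}$. Thus
$\Pr\{\calE\}\le(\eps-e^{-u})+Me^{-k-u}=\eps$.
The event $\{\tau\ge t\}$ is independent of $X_t$, and so the code has composition $P$.

Now let $W\in\Theta$ lie in cube $j$. For the transmitted codeword,
$\ln[W_j(Y^t|X^t)/q_j(Y^t)]$ is a random walk with steps bounded by $\ln(1/\eta)$ and with drift
$$
I'=I(W)-D(W\|W_j|P)+D(q_W\|q_j)\ge I(W)-K/k.
$$
Let $\sigma$ be the first $t\ge n_0$ at which this walk reaches
$\Gamma=k+u+\ln[1/w_j(\hat q)]$. The level $\Gamma$ is known at time $n_0$, it is bounded, and it is at least $k$.
At time $n_0$, the walk is at most $k/2$. Its value at time $\sigma$ is therefore at most
$\Gamma+\ln(1/\eta)$. Since $\bE\|q_j-\hat q\|\le K/\sqrt k$, Wald's identity gives
$$
I'\,\bE_W\sigma\le k+u+\min\{r(W),d\ln k\}+K.
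$$
The right--hand side is at most $2k$. Moreover, $\bE_W\tau\le(1-\eps+e^{-u})\bE_W\sigma$, and both
$I(W)/I'$ and $(1-\eps+e^{-u})/(1-\eps)$ are at most $1+K/k$. Substituting into (\ref{red})
completes the proof of Theorem \ref{direct}.

\section{Optimality}

Our main result is that the Kraft inequality is also necessary.

\begin{theorem}
\label{converse}
Let $\Theta$ be a set of regular channels and let $\eps$ satisfy (\ref{range}).
\begin{enumerate}
\item The redundancy $r$ of every $(M,\eps)$ code for $\Theta$ with composition $P$ satisfies
$\kappa(r)\le K$.
\item If $P$ achieves the capacity of every channel in $\Theta$, then $\kappa(r)\le K$ for every
$(M,\eps)$ code for $\Theta$.
\end{enumerate}
\end{theorem}
The proof is given in Appendices A and B. We first discuss its consequences and its main idea.

If $\kappa(r)\le K$, then $\kappa(r+\ln K)\le1$. By (\ref{drift}), a bounded change in $r$ is a bounded
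change in $\bE_W\tau$. Theorems \ref{direct} and \ref{converse} therefore determine the attainable expected
decoding times to within a number of channel uses that is independent of $k$, $\eps$ and $\Theta$.
Let $N_k(\Theta)$ be the largest size of a confusable set. Taking the constant function $\ln N_k(\Theta)$
in Theorem \ref{direct}, and a largest confusable set in Theorem \ref{converse}, gives the following.

\begin{corollary}
\label{minimax}
Over either class of codes in Theorem \ref{converse}, the infimum of $\sup_{W\in\Theta}r(W)$ differs from
$\ln N_k(\Theta)$ by at most $K$.
\end{corollary}

When $\Theta$ is a singleton, the least redundancy is thus bounded in absolute value. This justifies the
normalization in (\ref{red}): up to a constant, $r(W)$ measures the loss against the best code of the same
class that is designed for $W$ alone. Corollary \ref{minimax} is then the solution of a competitive minimax problem,
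in which both the encoder and the decoder are optimized.

A second consequence is that robustness is almost free. The codes in Theorem \ref{converse} need to be
reliable only on $\Theta$. Each of them can be replaced, at a bounded cost in expected delay, by a code
whose undetected error probability is at most $\eps$ on every channel. Likewise, training sequences,
algebraic structure, and Forney's comparison of a codeword with all its competitors can together save only a
bounded number of symbols in this regime.

The difficulty in Theorem \ref{converse} comes from the fact that nothing is required outside $\Theta$.
Suppose that the decoder also had to be reliable on a useless channel, whose output is i.i.d.\ under $q$.
The decision regions would then have a total $q$--probability of about $\eps$ at most, and the problem
would reduce to one--sided sequential testing, for which mixture rules are nearly optimal \cite{Pollak78}.
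Related converses, for codes that must be reliable on all output sequences, appear in \cite{LF12}.
In our setting, the decision regions may cover the whole output space.

We proceed instead as follows. Draw an output sequence under $q$, and redraw about $u$ of its symbols.
By positive definiteness, used here in the spirit of Delsarte \cite{Delsarte73}, the two sequences must fairly often both
fall in the union of the useful parts of the decision regions. By (\ref{hyper}), they rarely fall in the same
region. When they fall in different regions, the one that is decoded first represents an error for the
message of the other. This error occurs on a slightly noisier channel, which is statistically almost
indistinguishable from the original one. The argument uses the absence of output feedback, since the input
must not react to the redrawn symbols.

Finally, some lower bound on $\eps$ is necessary. On the BSC, Forney's decision feedback exponent
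\cite{Forney68} at a rate $R$ below the capacity $C$ exceeds $C-R$. For exponentially small $\eps$, the redundancy can therefore tend to
$-\infty$ even for a known channel. We do not claim that the power $1/3$ in (\ref{range}) is the best possible.

\section{Examples -- the BSC and Other Linear Families}

Consider first the BSC, with a crossover probability $p$ in a closed interval of length $\Delta$ within
$[\eta,(1-\eta)/2]$. The uniform input achieves the capacity $C(p)$, and the output is always uniform.
Hence $N_k(\Theta)=1+\lfloor\Delta\sqrt k\rfloor$. Over all rateless codes, the minimax performance is
\begin{equation}
\frac{C(p)\,\bE_p\tau}{1-\eps}=k+\max\left\{\ln k,\ln\frac1\eps\right\}+\ln\left(1+\Delta\sqrt k\right)+O(1),
\end{equation}
uniformly in $\Delta$. For fixed $\eps$ and $\Delta>0$, the total overhead is $\frac32\ln k+O(1)$. The coefficient
$3/2$ attained in \cite[Theorem 3]{YT25} is therefore optimal. On the other hand, knowing $p$ to within
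$k^{-1/2}$ is as good as knowing it exactly, up to a bounded delay.

More generally, let $\Theta$ be a fixed set with nonempty interior in an affine space $\calA$ of matrices.
Let $D$ be the dimension of the fibers of the map $W\mapsto PW$ on $\calA$. This is the number of channel
parameters that are invisible at the output.

\begin{corollary}
\label{rissanen}
For such a set of regular channels, and for either class of codes in Theorem \ref{converse}, the minimax
redundancy is $\frac D2\ln k+O(1)$. Moreover, for every code in the class and every $a>0$, the set
$\{W\in\Theta:\ r(W)\le\frac D2\ln k-a\}$ has (outer) Lebesgue measure $O(e^{-a})$ in $\calA$.
The implied constants may depend on $\Theta$ and $P$.
\end{corollary}

\noindent
{\it Proof.} A confusable set lies within $O(k^{-1/2})$ of one fiber, and so it has $O(k^{D/2})$ members. A grid in the
fiber through an interior point shows that this order is attained. Corollary \ref{minimax} gives the first claim.

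For the second, let $D_0=\dim\calA$, and take a maximal $k^{-1/2}$--separated subset of the exceptional set.
Sorting its members by output cubes splits it into $O(k^{(D_0-D)/2})$ confusable sets. By Theorem \ref{converse},
each of these has at most $Kk^{D/2}e^{-a}$ members. The exceptional set is thus covered by
$O(k^{D_0/2}e^{-a})$ balls of radius $k^{-1/2}$, which proves the claim.

\medskip
For memoryless modulo--additive noise, $D=|\calY|-1$. For binary--input symmetric channels whose outputs form $j$
mirror pairs, $D=j$. In both cases the uniform input is optimal, and the result covers all codes.
For the space of all DMC's, $D=(|\calX|-1)(|\calY|-1)$, and the result covers codes of composition $P$.
The coefficient $D/2$ is then strictly smaller than the one in (\ref{yt}); see Table 1.
When $D=0$, universality costs only a bounded delay, however many parameters are unknown.

\begin{table}[h]
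\begin{center}
\begin{tabular}{||l|c|c|c|c|c||}\hline
$|\calX|\times|\calY|$ & $2\times2$ & $2\times4$ & $3\times3$ & $4\times4$ & $8\times8$\\ \hline
Achievability bound (\ref{yt}) & 1 & 2 & 3 & 7 & 32\\ \hline
Optimal coefficient & 0.5 & 1.5 & 2 & 4.5 & 24.5\\ \hline
\end{tabular}
\caption{The coefficient of $\ln k$ in the redundancy, for an open family of regular DMC's and a given composition.}
\end{center}
\end{table}

\section{Additive Noise With Memory}

Let $\calX=\calY$ be an abelian group of size $b\le1/\eta$, and let $Y_t=X_t+Z_t$, where the noise $\{Z_t\}$ is
independent of $(U,m_0)$. Its law $P_\theta$ is indexed by $\theta$ in an arbitrary set $\Theta$. We make two assumptions on each $P_\theta$.
\begin{enumerate}
\item[(i)] {\it Noise floor.} The noise is obtained from some process by selecting each symbol independently with
probability $\eta$ and redrawing it uniformly.
\item[(ii)] {\it Bias.} $P_\theta\{Z_t=0|Z^{t-1}\}\ge1/b+\eta$ for all $t$.
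\end{enumerate}
Neither stationarity nor ergodicity is needed. An example is a BSC whose crossover probability is driven by an
arbitrary external process with values in $[\eta,1/2-\eta]$, as in the Gilbert--Elliott model.

For a probability law $Q$ on noise sequences, let $\Lambda_Q(z^t)=b^tQ(z^t)$. Thus $\ln\Lambda_Q(z^t)$ is the number of nats
saved by compressing $z^t$ according to $Q$. The {\it $Q$--code} draws all codeword symbols independently and uniformly.
Its decoder stops at the first time, $\tau_Q$, at which
\begin{equation}
\Lambda_Q(y^t-x_m^t)\ge M/\eps
\end{equation}
for some $m$, and it outputs such an $m$. For a wrong message, $y-x_m$ is i.i.d.\ and uniform. By (F1), the undetected error
probability is at most $\eps$ for every noise law. Decoders of this kind are used in \cite{LF10}.
The next theorem shows that no other kind is needed.

\begin{theorem}
\label{complete}
Assume (i), (ii) and $e^{-k^{1/3}}\le\eps\le1/k$. For every $(M,\eps)$ code for $\Theta$, with decoding time $\tau$,
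there is a law $Q$ such that, when that code and the $Q$--code are run on the same noise sequence,
$$
\bE_\theta(\tau_Q-\tau)^+\le K\qquad\mbox{for all }\theta\in\Theta.
$$
\end{theorem}

Since the comparison is made on the same noise, it controls the distribution of the decoding time as well as its mean.
It applies, in particular, to block erasure decoders. The erasure probability and the expected transmission time
thus lead to the same class of decoders.

The price of universality can now be expressed in terms of source coding. Let
$$
R_t=\min_Q\sup_{\theta\in\Theta}\bE_\theta\ln\frac{P_\theta(Z^t)}{Q(Z^t)}
$$
be the minimax redundancy of compressing $t$ noise symbols. By the redundancy--capacity theorem (see \cite{MF95} and the
references there), $R_t$ is the supremum of $I(\theta;Z^t)$ over finitely supported priors on $\Theta$.
For a code with $\bE_\theta\tau<\infty$, let $J_\theta=\bE_\theta\ln\Lambda_{P_\theta}(Z^\tau)$.
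This is the capacity consumed by the transmission. For memoryless noise, it is the capacity times $\bE_\theta\tau$.

\begin{theorem}
\label{redcap}
Under the assumptions of Theorem \ref{complete}, and with $n_1=\lceil24k/\eta^2\rceil$,
$$
R_{n_0}-K\le\inf\,\sup_{\theta\in\Theta}\left[J_\theta-\ln\frac M\eps\right]\le R_{n_1}+K,
$$
where the infimum is over all $(M,\eps)$ codes for $\Theta$ whose expected decoding time is finite for every $\theta$.
\end{theorem}

Both $n_0$ and $n_1$ are proportional to $k$. For any family with $R_t=\frac D2\ln t+O(1)$, the price is therefore
$\frac D2\ln k+O(1)$. Theorems \ref{complete} and \ref{redcap} are proved in Appendix C.

\section{Conclusion}

We have shown that the expected decoding times of a rateless code over a family of regular DMC's obey a Kraft
inequality, and that this inequality is the only constraint, up to a bounded number of channel uses.
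The receiver pays for describing the channel to an accuracy of $k^{-1/2}$, except for the parameters that the output
statistics reveal. A weighted maximum likelihood metric, compared with a fixed threshold, attains these limits.
For additive noise with memory, under (i) and (ii), the problem reduces to universal compression of the noise.

Several questions remain open. We have not identified the additive constants. Channels with zero entries or with
dependent rows are not covered, and neither are exponentially small error probabilities. When the family has no common
capacity--achieving input, our converse is for codes of a given composition. It would be interesting to refine the
first--order theory of time--varying compositions \cite{LS23} to the same precision.

\section*{Appendix A -- The Main Lemma}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Let $q$, $\mu$ and $T_\delta$ be as in (F3), with $n_0\le n\le\beta k$ for a constant $\beta$. Suppose that, given $U$ and
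$m_0=m$, the first $n$ outputs have a law of the form
\begin{equation}
\label{floor}
P_m=P'_mT_\eta,
\end{equation}
where $P'_m$ is an arbitrary law on $\calY^n$ that may depend on $U$. Let $\nu_t$ be the vector of letter counts of $Y^t$, and put
$$
\ell_t=\ln\frac{P_{m_0}(Y^t)}{q(Y^t)},\qquad s_t=k^{-1/2}\max_{t'\le t}\|\nu_{t'}-t'q\|.
$$
The decision regions are disjoint, so their $\mu$--probabilities sum to at most one. Consequently, for every decoder and every $g$,
\begin{equation}
\label{easy}
\Pr\{\calD,\ \tau\le n,\ \ell_\tau\le g\}\le e^{g-k}.
\end{equation}
Since $\ell_t\le t\ln(1/\eta)\le k/2$ for $t\le n_0$, it follows that
\begin{equation}
\label{early}
\Pr\{\calD,\ \tau\le n_0\}\le e^{-k/2}.
\end{equation}
Inequality (\ref{easy}) says that a correct decision requires about $k$ nats of evidence. The lemma raises this to $k+v$ when
late errors have probability at most $e^{-v}$, and raises it further when the output is atypical.

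\begin{lemma}
\label{main}
Assume (\ref{floor}), and let $\lambda\ge0$ and $0\le v\le k^{1/3}$. If a decoder satisfies
$\Pr\{\calE,\ n_0<\tau\le n\}\le e^{-v}$, then
$$
\bE\left[(k+v+\lambda s_\tau-\ell_\tau)^+;\ \calD,\ \tau\le n\right]\le K.
$$
Here the constants may also depend on $\beta$ and $\lambda$.
\end{lemma}

\noindent
{\it Proof.} Let $\delta=2v/(\alpha k)$, with $\alpha$ as in (\ref{hyper}).

\smallskip
{\it Step 1: adding noise.} Let $\eps_\delta(U)$ be the conditional probability of $\{\calE,\ n_0<\tau\le n\}$, given $U$,
when the output is passed through $T_\delta$ before it is decoded. We claim that
\begin{equation}
\label{noisier}
\bE\,\eps_\delta(U)\le Ke^{-v}.
\end{equation}
Indeed, $P_mT_\delta=P'_mT_{\eta'}$ with $\eta'=\eta+\delta(1-\eta)$. The two experiments differ only in the law of the set of
redrawn positions. Their likelihood ratio $L$ is, under the original experiment, a product of $n$ independent factors $1+\zeta_t$, with
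$\bE\zeta_t=0$ and $|\zeta_t|\le\delta/\eta$. Let $\rho=\max\{v,2\}$. By Hoeffding's lemma,
$\bE(1+\zeta_t)^\rho\le\bE e^{\rho\zeta_t}\le\exp\{\rho^2\delta^2/(2\eta^2)\}$. H\"older's inequality now gives
$$
\bE\,\eps_\delta(U)\le e^{-v(1-1/\rho)}(\bE L^\rho)^{1/\rho}\le e^{1-v}\exp\left\{\frac{n\rho\delta^2}{2\eta^2}\right\}.
$$
The last factor is bounded because $v\le k^{1/3}$. This proves (\ref{noisier}).

\smallskip
{\it Step 2: slicing.} For integers $i\ge1$ and $j\ge0$, put $g=k+v+\lambda(j+1)-i$ and
$$
p_{ij}=\Pr\{\calD,\ \tau\le n,\ j\le s_\tau<j+1,\ g\le\ell_\tau<g+1\}.
$$
These events cover the part of $\{\calD,\ \tau\le n\}$ on which the integrand of the lemma is positive. On the event with indices $(i,j)$, the
integrand is at most $i$. The events with $g\le k/2$ have total probability at most $e^{1-k/2}$, by (\ref{easy}). Since the
integrand never exceeds $Kk+(-\ell_\tau)^+$, they contribute at most $K$, by (F2).

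It remains to bound $p_{ij}$ when $g>k/2$. Fix such a pair $(i,j)$ and a value of $U$. Let $A_m\subseteq\calY^n$ be the set of
sequences for which
$$
\tau\le n,\qquad\hat m=m,\qquad j\le s_\tau<j+1,\qquad e^g\le\frac{P_m(y^\tau)}{q(y^\tau)}<e^{g+1}.
$$
These sets are disjoint. Membership in $A_m$ is determined by $y^\tau$, and it implies $\tau>n_0$. Let $A=\bigcup_mA_m$.
Then $\mu(A_m)\le e^{-g}\le e^{-k/2}$, and the conditional version of $p_{ij}$ satisfies
\begin{equation}
\label{pij}
p_{ij}(U)=\frac1M\sum_mP_m(A_m)\le e^{g+1-k}\mu(A).
\end{equation}

\smallskip
{\it Step 3: a lower bound on $\langle1_A,T_\delta1_A\rangle$.} Let $B=\{y^n:\ s_n\ge j-1\}$. By Hoeffding's maximal inequality,
$\mu(B)\le Ke^{-cj^2}$. Write $T_\delta=T_{\delta'}^2$, where $\delta'\le\delta$. The kernel $T_{\delta'}$ redraws at most $\delta n\le Kv$
symbols on average. With probability at least $1/2$, it redraws at most $\sqrt k$ of them, and then it takes any point of $A$ into $B$.
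By self--adjointness and the Cauchy--Schwarz inequality,
\begin{equation}
\label{lower}
\frac{\mu(A)^2}{4}\le\langle1_B,T_{\delta'}1_A\rangle^2\le\mu(B)\,\langle1_A,T_\delta1_A\rangle.
\end{equation}

\smallskip
{\it Step 4: an upper bound.} Let $Y$ have law $\mu$, and let $Y'$ be obtained from $Y$ through $T_\delta$. Then
$\langle1_A,T_\delta1_A\rangle=\Pr\{Y\in A,\ Y'\in A\}$. By (\ref{hyper}) and the choice of $\delta$,
$$
\sum_m\Pr\{Y\in A_m,\ Y'\in A_m\}\le\sum_m\mu(A_m)e^{-\alpha\delta k/2}=\mu(A)e^{-v}.
$$
The pair $(Y,Y')$ is exchangeable. The probability that $Y$ and $Y'$ lie in two different sets $A_m$ is therefore at most
$2\sum_m\Pr\{F_m\}$, where
$$
F_m=\{Y\in A_m,\ Y'\in A\setminus A_m,\ \tau(Y')\le\tau(Y)\}.
$$
The event $F_m\cap\{\tau(Y)=t\}$ is determined by the first $t$ symbols of $Y$ and $Y'$, and on this event,
$q(Y^t)\le e^{-g}P_m(Y^t)$. Since $T_\delta$ acts symbol by symbol, $\Pr\{F_m\}$ is at most $e^{-g}$ times the probability of
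$F_m$ when $Y$ is drawn under $P_m$. Hence
$$
\Pr\{F_m\}\le e^{-g}(P_mT_\delta)(A\setminus A_m).
$$
On $A\setminus A_m$, the decoder outputs a message other than $m$ at a time in $(n_0,n]$. Summing over $m$, we obtain
\begin{equation}
\label{upper}
\langle1_A,T_\delta1_A\rangle\le\mu(A)e^{-v}+2e^{k-g}\eps_\delta(U).
\end{equation}

\smallskip
{\it Step 5: conclusion.} Together, (\ref{lower}) and (\ref{upper}) form a quadratic inequality in $\mu(A)$, which yields
$$
\mu(A)\le4\mu(B)e^{-v}+\sqrt{8\mu(B)e^{k-g}\eps_\delta(U)}.
$$
Substitute this into (\ref{pij}), average over $U$, and use Jensen's inequality and (\ref{noisier}). With $z=\mu(B)e^{g-k-v}$, the result is
$p_{ij}\le K(z+\sqrt z)$. Since $p_{ij}\le1$, this implies
$$
p_{ij}\le K\sqrt z\le K\exp\{(\lambda j-cj^2-i)/2\}.
$$
The sum of $i\,p_{ij}$ over the pairs with $g>k/2$ is therefore bounded, and Lemma \ref{main} is proved.

\section*{Appendix B -- Proof of Theorem \ref{converse}}
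\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

Let $\calS$ be a confusable set. It has at most $(\sqrt k+1)^d$ members. We may assume that $\sum_{W\in\calS}e^{-r(W)}>0$. Discard the terms that are smaller than
half the average term, which reduces the sum by a factor of two at most. Keep the name $\calS$ for the remaining set, and put
$$
\Sigma=\sum_{W\in\calS}e^{-r(W)},\qquad w(W)=e^{-r(W)}/\Sigma.
$$
For all $W\in\calS$, we now have $\bE_W\tau<\infty$ and $\ln[1/w(W)]\le K\ln k$. We must show that $\Sigma\le K$.

Draw the channel $W$ under $w$, independently of $(U,m_0)$. From here on, $\Pr$ and $\bE$ refer to this experiment. Let
$$
\imath_t=\ln\frac{W(Y^t|X^t)}{q_W(Y^t)}.
$$
By optional stopping,
\begin{equation}
\label{wald}
\bE_W\imath_\tau=\bE_W\sum_{t\le\tau}D(W(\cdot|X_t)\|q_W)=I(W)\,\bE_W\tau.
\end{equation}
In part 1, the second equality follows from the composition constraint. In part 2, it holds because $P$ is a
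capacity--achieving distribution of full support, so that all the divergences equal $I(W)$. The rest of the proof is a lower bound on
$\bE\imath_\tau$, and it is common to both parts.

\smallskip
{\it Setting up the lemma.} Let $q$ be the output distribution of one member of $\calS$, and let $n=\lceil2k/\eta^4\rceil$. Given $U$ and $m_0=m$, the output has the law
$P_m=\sum_Ww(W)W(\cdot|x_m)$. Since $W(y|x)\ge\eta q(y)$, this law has the form (\ref{floor}). Define
$$
\eps'=\Pr\{\calE,\ n_0<\tau\le n\},\qquad v=\min\{u,\ln(1/\eps')\},\qquad\Gamma=k+v+\ln\frac1{w(W)}.
$$
Lemma \ref{main} applies with this $v$, and $0\le\Gamma\le2k$. Our main claim is that
\begin{equation}
\label{claim}
\bE[(\Gamma-\imath_\tau)^+;\ \calD]\le K.
\end{equation}

\smallskip
{\it Negligible events.} Let $\hat P$ be the empirical distribution of $X^{n_0}$, and let $\calG$ be the event that
$$
\imath_t\ge\eta^4t\ \mbox{ for all }t\ge n_0,\qquad\mbox{and}\qquad\|\nu_{n_0}/n_0-\hat PW\|\le\eta^2/4.
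$$
By (\ref{drift}) and Hoeffding's inequality, $\Pr\{\calG^c\}\le Ke^{-ck}$. We always have
$(\Gamma-\imath_\tau)^+\le2k+(-\imath_\tau)^+$. By (F2) and (\ref{early}), the events $\calG^c$ and $\{\tau\le n_0\}$ therefore contribute at most
$K$ to (\ref{claim}). On $\calG\cap\{\tau>n\}$, we have $\imath_\tau\ge2k$, and there is no contribution.

\smallskip
{\it The main range.} Suppose now that $\calG$ occurs and $n_0<\tau\le n$. Let
$$
\pi=\frac{w(W)W(Y^\tau|X^\tau)}{P_{m_0}(Y^\tau)}
$$
be the posterior probability of the true channel given $(U,m_0,Y^\tau)$. Then
\begin{equation}
\label{split}
\Gamma-\imath_\tau=(k+v-\ell_\tau)+\ln\frac{q_W(Y^\tau)}{q(Y^\tau)}+\ln\frac1\pi.
\end{equation}
Since $\|q_W-q\|\le k^{-1/2}$, the second term satisfies
\begin{equation}
\label{ref}
\ln\frac{q_W(Y^\tau)}{q(Y^\tau)}=\sum_y[\nu_\tau(y)-\tau q(y)]\ln\frac{q_W(y)}{q(y)}-\tau D(q\|q_W)\le\frac{|\calY|}{\eta}\,s_\tau.
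\end{equation}
For the third term, call the transmitted codeword {\it balanced} if $\hat P(x)\ge\eta/2$ for all $x$.

If the codeword is not balanced, then $\|\hat PW-q_W\|\ge\eta^2/2$ by (\ref{regular}). On $\calG$, this gives
$s_\tau\ge s_{n_0}\ge c\sqrt k\ge\ln[1/w(W)]$. Hence
$$
\ln\frac1\pi\le s_\tau+\left(\ln\frac{P_{m_0}(Y^\tau)}{W(Y^\tau|X^\tau)}\right)^+,
$$
and the last term has mean at most $1$, by (F2).

If the codeword is balanced, let $\hat W$ be the empirical channel of $(X^{n_0},Y^{n_0})$. Each of its rows is based on at least $\eta n_0/2$
samples, so $\bE[\|\hat W-W\|;\ \mbox{balanced}]\le K/\sqrt k$. The members of $\calS$ are $k^{-1/2}$--separated in a space of
dimension $d$, and therefore $\sum_{V\in\calS}e^{-\sqrt k\|V-\hat W\|}\le K_1$ for a constant $K_1\ge1$. The posterior distribution minimizes the expected
logarithmic loss among all sub--probability assignments. The event $\calA_0=\{\mbox{balanced},\ n_0<\tau\le n\}$ is determined by
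$(U,m_0,Y^\tau)$. It follows that
$$
\bE\left[\ln\frac1\pi;\ \calA_0\right]\le\ln K_1+\sqrt k\,\bE[\|\hat W-W\|;\ \mbox{balanced}]\le K.
$$

In both cases, $\ln(1/\pi)\le s_\tau+\xi$, where $\xi\ge0$ is a random variable with $\bE\xi\le K$. By (\ref{split}) and (\ref{ref}),
$$
\Gamma-\imath_\tau\le(k+v+\lambda s_\tau-\ell_\tau)+\xi,\qquad\lambda=1+|\calY|/\eta.
$$
Lemma \ref{main} now proves (\ref{claim}).

\smallskip
{\it Conclusion.} The quantity $\Gamma$ is a nonnegative function of $W$, and $\Pr\{\calD|W\}\ge1-\eps$. Thus (\ref{claim}) gives
$$
\bE[\imath_\tau;\ \calD]\ge(1-\eps)[k+v+H(w)]-K,
$$
where $H(w)$ is the entropy of $w$. By the definition of $\calG$ and by (F2),
$$
\bE[\imath_\tau;\ \calE]\ge\eta^4n_0(\eps'-\Pr\{\calG^c\})-1\ge ck\eps'-K.
$$
If $v<u$, then $e^{-u}<\eps'\le\eps$. This forces $u=\ln k$, and so $u-v=\ln(k\eps')\le ck\eps'+K$. In all cases, therefore,
$$
\bE\imath_\tau\ge(1-\eps)[k+u+H(w)]-K.
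$$
Combining this with (\ref{wald}), (\ref{red}) and $1-\eps\ge\eta$, we obtain $\sum_Ww(W)r(W)\ge H(w)-K$.
By the definition of $w$, we also have $H(w)=\sum_Ww(W)r(W)+\ln\Sigma$. Hence $\ln\Sigma\le K$, which proves Theorem \ref{converse}.

\section*{Appendix C -- Proofs of Theorems \ref{complete} and \ref{redcap}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

Put $n=n_1$, $v=\ln(1/\eps)$ and $\gamma=k+v\le2k$. Let $Q_0$ be the i.i.d.\ law with
$bQ_0(z)=1+\frac\eta2(1\{z=0\}-1/b)$. By (ii) and the inequality $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the bounded variables
$\ln[bQ_0(Z_t)]$ have conditional means of at least $\eta^2/4$. By Azuma's inequality, for every bounded stopping time $\sigma$ and every $\theta$,
\begin{equation}
\label{azuma}
P_\theta\left\{\sum_{i=\sigma+1}^{\sigma+t}\ln[bQ_0(Z_i)]<\eta^2t/8\right\}\le e^{-ct}.
\end{equation}

Fix an $(M,\eps)$ code for $\Theta$. For a law $Q$ on $\calY^n$, let
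$$
\phi(Q,\theta)=\bE_\theta\left(\gamma-\ln\Lambda_Q(Z^{\tau\wedge n})\right)^+.
$$
Let $w$ be a finitely supported prior on $\Theta$, and let $P_w=\sum_\theta w(\theta)P_\theta$. We first show that
\begin{equation}
\label{bayes}
\sum_\theta w(\theta)\phi(P_w,\theta)\le K.
\end{equation}
Under the noise law $P_w$, assumption (i) gives (\ref{floor}) with $q$ uniform, and $\ell_t=\ln\Lambda_{P_w}(Z^t)$.
By Lemma \ref{main}, the event $\{\calD,\ \tau\le n\}$ contributes at most $K$ to (\ref{bayes}). Outside this event, the integrand vanishes unless $\calE$ occurs or
$\ell_n<\gamma$. The first possibility has probability at most $1/k$. The second has probability at most $Ke^{-ck}$: except with such a probability,
$\ln\Lambda_{Q_0}(Z^n)\ge3k$ by (\ref{azuma}), and $\ell_n\ge\ln\Lambda_{Q_0}(Z^n)-k$ by (F2). Since the integrand is at most
$2k+(-\ell_{\tau\wedge n})^+$, another use of (F2) gives (\ref{bayes}).

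\medskip
\noindent
{\it Proof of Theorem \ref{complete}.} The laws on $\calY^n$ that give every sequence a probability of at least $(\eta/b)^n$ form a compact convex set.
By (i), this set contains the $n$--symbol marginal of every $P_w$. On it, $\phi(\cdot,\theta)$ is continuous and convex. By (\ref{bayes}) and the minimax theorem, for every
finite subfamily there is a law at which $\phi\le K$ on the whole subfamily. By compactness, there is a single law $\bar Q$ with
$\phi(\bar Q,\theta)\le K$ for all $\theta\in\Theta$.

We next convert this bounded deficit in nats into a bounded delay. For $j=0,1,\ldots$, let $\sigma_j$ be the first $t\le n$ at which
$\ln\Lambda_{\bar Q}(Z^t)\ge\gamma-j$, with $\sigma_j=n$ if there is none. Let $Q^{(j)}$ be the law that uses the conditional probabilities of $\bar Q$ up to time
$\sigma_j$ and those of $Q_0$ afterwards. Define
$$
Q=\sum_{j\ge0}2^{-j-1}Q^{(j)}.
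$$
Let $\rho_j$ be the first $t$ at which the sum in (\ref{azuma}), with $\sigma=\sigma_j$, reaches $2j+1$. Put $K_2=\lceil16/\eta^2\rceil$. Then
$P_\theta\{\rho_j>t\}\le e^{-ct}$ for $t\ge K_2(j+1)$. Consequently,
$\xi=\sum_j(\rho_j-K_2(j+1))^+$ satisfies $\bE_\theta\xi\le K$.

Now let $j^*=\lceil(\gamma-\ln\Lambda_{\bar Q}(Z^{\tau\wedge n}))^+\rceil$, so that $\bE_\theta j^*\le K$. By construction,
$\sigma_{j^*}\le\tau\wedge n$, and $\ln\Lambda_{\bar Q}$ is at least $\gamma-j^*$ at time $\sigma_{j^*}$. At time $\sigma_{j^*}+\rho_{j^*}$, we therefore have
$$
\ln\Lambda_Q\ge-(j^*+1)+(\gamma-j^*)+(2j^*+1)=\gamma.
$$
The metric of the transmitted codeword in the $Q$--code is $\Lambda_Q(Z^t)$, so that code has stopped by this time. Thus
$\tau_Q\le(\tau\wedge n)+K_2(j^*+1)+\xi$, which proves Theorem \ref{complete}.

\medskip
\noindent
{\it Proof of Theorem \ref{redcap}.} By (i), all conditional probabilities of $P_\theta$ and $P_w$ lie in $[\eta/b,1]$. Under $P_\theta$, both
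$\ln\Lambda_{P_\theta}(Z^t)$ and $\ln[P_\theta(Z^t)/P_w(Z^t)]$ are therefore submartingales with bounded increments. For any code, optional stopping and
(\ref{bayes}) give
\begin{align*}
\sum_\theta w(\theta)J_\theta
&\ge\sum_\theta w(\theta)\,\bE_\theta\left[\ln\Lambda_{P_w}(Z^{\tau\wedge n})+\ln\frac{P_\theta(Z^{\tau\wedge n})}{P_w(Z^{\tau\wedge n})}\right]\\
&\ge\gamma-K+\sum_\theta w(\theta)\,\bE_\theta\ln\frac{P_\theta(Z^{\tau\wedge n_0})}{P_w(Z^{\tau\wedge n_0})}\\
&\ge\gamma-K+I(\theta;Z^{n_0})-n_0\ln(b/\eta)\Pr\{\tau<n_0\}.
\end{align*}
By (\ref{early}), $\Pr\{\tau<n_0\}\le1/k+e^{-k/2}$. Taking the supremum over $w$ proves the lower bound.

For the upper bound, let $Q_1$ attain $R_n$, and extend it arbitrarily to infinite sequences. Use the $Q$--code with $Q=(Q_0+Q_1)/2$. Let $\sigma\ge\tau_Q$ be the first time at which
$\ln\Lambda_Q(Z^t)\ge\gamma$. By (\ref{azuma}), $\bE_\theta(\sigma-n)^+\le K$. Also, $\ln\Lambda_Q(Z^{\sigma\wedge n})\le\gamma+\ln b$. By optional stopping once more,
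\begin{align*}
J_\theta&\le\bE_\theta\ln\Lambda_{P_\theta}(Z^{\sigma\wedge n})+\bE_\theta(\sigma-n)^+\ln b\\
&\le\gamma+\bE_\theta\ln\frac{P_\theta(Z^n)}{Q(Z^n)}+K\ \le\ \gamma+R_n+K.
\end{align*}
This proves Theorem \ref{redcap}.

\end{document}
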